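# Maximally Expressive and Edit-Stable Graph Neural Networks for Outerplanar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a randomized graph transformation, computable in expected *linear time*, after which the Weisfeiler-Leman (WL) algorithm measures the *edit distance* between outerplanar graphs. Bause et al. (2025) proved that their transformation CAT lets WL decide whether this distance is zero. Our transformation has the same property for every random seed. In addition, the expected $\ell_1$ distance between WL color histograms approximates the edit distance within a factor $O(\log^5 n)$ on all outerplanar graphs with at most $n$ nodes. The first stage of the transformation achieves $O(\log^2 n)$ for bounded degree. For CAT the factor is $\Omega(n/\log n)$, however the WL iterations are weighted, and every transformation incurs a factor $\Omega(\log n)$.

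## 1 Introduction

We ask how well message passing graph neural networks (MPNNs) can represent the similarity of outerplanar graphs. The power of MPNNs to distinguish graphs is that of WL (Morris et al., 2019; Xu et al., 2019), which fails on some outerplanar graphs. Bause et al. (2025) removed this limitation with a linear time transformation: outerplanar graphs $G$ and $H$ are isomorphic if and only if $\mathrm{WL}(\mathrm{CAT}(G))=\mathrm{WL}(\mathrm{CAT}(H))$. This guarantee does not say how much two representations differ. Changing one attribute can change the color of every original node, so almost identical molecules may look as different as unrelated ones. We strengthen the theorem so that the number of differing colors reflects the number of edits between the graphs.

Our transformation cuts a graph into nested sequences of edges, blocks and faces. One edit can split a block into linearly many blocks, but it changes these sequences in only $O(\log n)$ places. We parse each sequence by a local rule that respects its symmetries, and we let WL run on the result. Nodes of high degree need a second stage, which samples their surroundings at several rates.

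**Main contributions.** We define the *stable parsing transform* (SPT) and prove that it makes WL maximally expressive on outerplanar graphs with polylogarithmic distortion of the edit distance (Theorem 2). The theorem of Bause et al. corresponds to distance zero. The distortion is optimal up to the exponent of the logarithm. Unlike CAT, our transformation is randomized, and its running time is linear in expectation.

## 2 Discussion and Related Work

Exact identification is known beyond outerplanar graphs. Planar graphs have a linear time isomorphism test (Hopcroft & Wong, 1974), are distinguished by PlanE (Dimitrov et al., 2023), and have WL dimension two (García et al., 2026). These results separate distance zero from positive distance, which by itself guarantees only distortion $O(n)$. Quantitative analyses of MPNNs use distances derived from WL (Chuang & Jegelka, 2022; Böker et al., 2023; Davidson & Dym, 2025). We use the edit distance, which does not depend on the model and is NP-hard to compute even for trees (Grohe et al., 2018). On planar graphs of bounded degree, local statistics determine it up to an additive error $\varepsilon n$ (Newman & Sohler, 2013). Our bounds are multiplicative.

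The closest results concern strings and trees. Cormode & Muthukrishnan (2007) embed the string edit distance with moves into $\ell_1$ with distortion $O(\log n\log^* n)$. Garofalakis & Kumar (2005) obtain $O(\log^2 n\log^* n)$ for ordered trees with subtree moves. Fukagawa et al. (2009) treat the tree edit distance of unordered trees, with distortion linear in the height. We know of no earlier polylogarithmic bound for the graph edit distance of outerplanar graphs, or of forests of unbounded degree.

Several of our tools are borrowed. Parsing at local minima of random ranks is due to Mehlhorn et al. (1997), and comparing strings by counting phrases to Muthukrishnan & Sahinalp (2000) and Cormode & Muthukrishnan (2007). Our decomposition adapts the heavy paths and the expose operation of Sleator & Tarjan (1983). The second stage follows multiscale embeddings of the earth mover's distance (Charikar, 2002; Indyk & Thaper, 2003; Andoni et al., 2008). Proposition 2 transfers an argument of Khot & Naor (2006).

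## 3 Preliminaries

Input graphs are simple and undirected. Their nodes and edges carry attributes, each stored in $O(1)$ machine words. Throughout, $n\ge2$ bounds the number of nodes and $\sqcup$ denotes disjoint union. We identify a node set with the subgraph it induces. For multisets, $|A\triangle B|$ is the $\ell_1$ distance of the multiplicity vectors.

**Outerplanar graphs.** A *block* is a maximal biconnected subgraph with at least three nodes, and a *link* is a block or a bridge. A *face* is a chordless cycle, or equivalently a bounded face of an outerplanar drawing. Every block has a unique Hamiltonian cycle, computable in linear time (Mitchell, 1979). The edges and faces of a block, joined by incidence, form its *dual tree*. Those containing a given node form a path in this tree.

A *branch at* $v$ is a component of $G-v$ adjacent to $v$. It meets exactly one link containing $v$, its *first link*. If $xy$ is an edge of a face $f$, the *flap* of $f$ at $xy$ is the component of $G-\{x,y\}$ containing the rest of $f$. The *weight* $|P|$ of a branch or flap $P$ is its number of nodes.

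**Weisfeiler-Leman.** WL starts from the node attributes and repeatedly refines the color of each node by the multiset of pairs (edge attribute, color) of its in-neighbors. Our transformations output directed acyclic graphs. There the final color of a node corresponds to its complete unfolding tree, which we call its *name*. We write $\mathrm{WL}(\cdot)$ for the multiset of names, and for a transformation $T$ we put
$$d_T(G,H)=|\mathrm{WL}(T(G))\,\triangle\,\mathrm{WL}(T(H))|.$$

**Seeds.** A *seed* is a table of independent random values, indexed by finite objects such as names. All graphs use the same seed. Entries are drawn when first needed and kept in a shared hash table. A *rank* is a uniform value in $[0,1]$. We exclude the null set of seeds in which two ranks coincide.

**Edit distance.** An *edit* inserts or deletes an edge or an isolated node, or changes an attribute. The minimum number of edits turning $G$ into a graph isomorphic to $H$ is $\mathrm{GED}(G,H)$. An optimal script can perform deletions first and insertions last. If $G$ and $H$ are outerplanar with at most $n$ nodes, so is every intermediate graph of such a script. A distance $d$ has *distortion* at most $K$ if $\alpha\,\mathrm{GED}\le d\le K\alpha\,\mathrm{GED}$ for some $\alpha>0$.

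**Lemma 1.** *For all graphs, $\mathrm{GED}(G\sqcup F,H\sqcup F)=\mathrm{GED}(G,H)$.*

*Proof.* Only "$\ge$" needs an argument, and it is the usual Cantor–Bernstein one. An optimal script is given by an incidence-preserving partial injection $f$ from the nodes and edges of $G\sqcup F$ to those of $H\sqcup F$. It pays for the unmatched elements and the changed attributes.

Starting from an element of $G$, apply $f$ repeatedly while the image lies in $F$. These trajectories are finite and disjoint. Those that reach $H$ define a partial injection $g$, which preserves incidence because an edge and its ends leave $F$ together. An element unmatched by $g$ has a forward or backward trajectory ending at an element unmatched by $f$. An attribute changed by $g$ is changed somewhere along its trajectory. Hence $g$ costs no more than $f$. □

Let $\mathbb G$ be the free abelian group generated by the isomorphism types of connected attributed graphs, and let $[G]\in\mathbb G$ be the sum of the components of $G$. By Lemma 1,
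$$\|[G]-[H]\|=\mathrm{GED}(G,H)$$
is well defined on $\mathbb G$. It satisfies $\|x+y\|\le\|x\|+\|y\|$.

## 4 Measuring the Distance of Outerplanar Graphs Using Weisfeiler-Leman

We proceed in two stages. The transformation SPT\* of Section 4.1 is maximally expressive and changes little under an edit, but its distortion depends on the maximum degree. Section 4.2 removes this dependence.

### 4.1 Graphs of Small Degree

Informally, we follow heavy paths through the tree of blocks and through the dual tree of each block. A path of links and a path along a face are described in the same way. Opening a long face therefore leaves most of its description intact.

A *chain* is a sequence of *letters* $\ell_1,\dots,\ell_m$ with *gates* $\sigma_0,\dots,\sigma_m$. Gates are sets of at most two nodes, and $\ell_i$ lies between $\sigma_{i-1}$ and $\sigma_i$. The *terminals* of a chain, or of an interval of it, are the nodes of its two end gates. The place between two consecutive letters is a *gap*.

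**Definition 1.** *The decomposition $\mathcal D(G,r)$ of a connected outerplanar graph with root $r$ consists of three kinds of chains, called spines, ladders and rails.*

1. *All branches at $r$ **hang** at $r$.*
2. *Each branch $P_0$ hanging at a node $x_0$ has a **spine** with gates $\{x_0\},\{x_1\},\dots$, found as follows. Let $B_i$ be the first link of the branch $P_i$ at $x_i$. Among the branches at nodes of $B_i-x_i$ that avoid $x_i$, let $P_{i+1}$ have maximum weight, and let $x_{i+1}$ be its node. The others hang at their nodes. If there is no such branch, the spine ends at a neighbor $x_{i+1}$ of $x_i$ along the bridge or the Hamiltonian cycle of $B_i$. We call $x_i$ the entry and $x_{i+1}$ the exit of $B_i$.*
3. *If entry and exit are adjacent, the letter between them is an **edge letter**, consisting of their edge and its flaps. Otherwise it is a **block letter**, consisting of a **ladder**. This ladder is the shortest path in the dual tree from a face containing the entry to a face containing the exit. Its letters are the faces of the path, its inner gates are the edges of the path, and its end gates are the entry and the exit.*
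4. *Each flap of an edge letter has a ladder that starts with this edge as its first gate. After entering a face whose flap at the current gate is $F$, the ladder crosses another edge of the face if the flap behind that edge has weight greater than $|F|/2$. If there is no such edge, it ends with the empty gate.*
5. *The gates of a face letter cut the face into two paths between them, or into one path if a gate is empty. Gate edges belong to neither path. Each such path with at least one edge is a **rail**. Its gates are its nodes, and each of its edges forms an edge letter together with the flap behind it, if there is one.*

**Ties.** We use the standard coding of outerplanar graphs (Colbourn & Booth, 1981). To code a branch, traverse its first link from the entry, along the Hamiltonian cycle if it is a block. For every other node, record its attribute, the offsets and attributes of its edges in the link, and the multiset of codes of the branches below it. Compare records and codes by their ranks, and keep the lexicographically smaller direction. Ties in step 2 are resolved by position in this traversal and then by code.

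The root is the center of the block-cut tree if that is a node. If the center is a link, the root is the start of its least rotation in either direction (Booth, 1980). Any remaining options are equivalent under an automorphism of the branch, or of the component in the case of the root. Choices inside a branch depend only on that branch.

**Encoding.** Spines and rails have two *readings*, one per direction. Ladders have four, since either side can be the upper one. Intervals of a chain inherit its readings. The *objects* of the decomposition have the following constituents.

| Object | Constituents |
|---|---|
| Node | its attribute and the multiset of branches hanging at it |
| Edge letter | its two gate nodes, the edge attribute, and the multiset of ladders of its flaps, each read from the edge with the left gate node on the upper side |
| Block letter | its two gate nodes and the multiset of the two left-to-right readings of its ladder |
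| Face letter | the sizes and edge attributes of its gates, and each rail with its two end nodes, read from left to right (from upper to lower if a gate is empty) |
| Chain | its letters in order |
| Hanging branch | its spine, read from $x_0$, and the last node of the spine |
| Component | its root |

There is one exception. In the letters of a chain, the terminals of that chain and the edges of its end gates are replaced by a blank.

To *encode* an object, we create one node per reading, labeled with the kind of object and its attribute data. It receives edges from the appropriate readings of its constituents. These edges are labeled by position, with equal labels within a multiset. By induction, the name of a reading determines the described subgraph and its decomposition, and hence the names of the other readings. The *type* of an object, or of a sequence of consecutive objects, is the set of its names over all readings.

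We now merge neighboring letters in rounds.

**Definition 2.** *The transformation $\mathrm{SPT}^*$ maps an outerplanar graph to a directed acyclic graph as follows.*

1. *Decompose every component and encode all objects.*
2. *In each chain, start with the letters as items. Perform the following for $t=1,2,\dots$ until one item remains.*
   - *The **context** of a gap consists of the three items on each side, padded with a dummy symbol at the ends of the chain. Give the gap the rank of the pair ($t$, type of its context).*
   - *Close every gap whose rank is at most the ranks of its neighboring gaps.*
   - *Replace each maximal sequence of at least two items joined by closed gaps by one item, a **phrase**, with these items as children.*
3. *Any six consecutive children of a phrase form a **window**. Encode all phrases and windows as objects whose constituents are their children in order.*

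Every gap is closed once, so the output has linear size. Given the earlier rounds, a gap closes with probability at least $1/3$. The expected total work of the rounds is therefore linear, and their expected number is $O(\log n)$. The decomposition needs only subtree weights in the block-cut tree and the dual trees, and codes and names receive integer identifiers by hashing. Thus SPT\* runs in expected linear time. For every seed, isomorphic inputs give the same multiset of names.

An object is *common* to two decompositions or outputs if it occurs in both with the same gates and names. A gap is common if it joins the same two common letters in both. Two decompositions are *$k$-close* if each has at most $k$ objects and gaps that are not common.

**Lemma 2.** *If two outerplanar graphs differ by one edit, then for a suitable choice among equivalent options their decompositions are $O(\log n)$-close.*

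The proof is in Appendix A.

**Lemma 3.** *In the situation of Lemma 2, the expected number of objects of the two outputs that are not common is $O(\log^2 n)$.*

*Proof.* Let the decompositions be $k$-close, and let all chains finish within $\tau$ rounds. A *fragment* is a maximal sequence of common letters joined by common gaps. A fragment that is a whole chain in both graphs is parsed identically. There are $O(k)$ other fragments. For each of these we maintain a *core*, an interval of current items that is the same in both graphs. Initially it is the whole fragment, and the gaps that are not common are *discarded*.

In a round, call a gap *safe* if at least four items of its core lie on each side. Its rank and those of its neighbors agree in the two graphs, so it closes in both or in neither. Discard the at most six other gaps inside the core. After the round, let the new core consist of the items between the first and the last safe gap that stayed open, and discard these gaps too. If fewer than two stayed open, the core becomes empty. In total, $O(k(\tau+1))$ gaps are discarded.

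A window whose inner gaps are all safe is common. A new phrase that is not common has a discarded inner gap, or contains the first or last safe gap of a core. A discarded gap is closed once, and then lies between the children of one phrase and at most five windows. So $O(k(\tau+1))$ objects are not common. Finally, $k=O(\log n)$ and $\mathbb E\tau=O(\log n)$. □

For the opposite inequality we must turn similar histograms into a short edit script. Phrases may have many children, but then they are periodic.

**Observation 1.** *In a phrase with at least six children, all windows have the same type $c$. In a suitable reading, the children spell a factor of $w_cw_cw_c\cdots$, where $w_c$ is a word of at most four names that depends only on $c$. In any phrase, a node that is not in both end gates is a terminal of at most five children.*

*Proof.* Neighboring closed gaps have equal ranks. So all inner gaps of the phrase have contexts of one type $c$, and the windows are among these contexts. Fix a reading. Two of five consecutive contexts coincide, since $c$ has at most four readings. Thus $c$ has a period of at most four, and its least period is the same in all readings. The overlapping contexts force this period on the whole phrase.

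If a node is a terminal of six children, it lies in both end gates of four consecutive ones. Their names show this, so by periodicity it holds for all children. □

For an interval $U$ of a chain, define $V(U)$ recursively. It contains $V(C)$ for each chain $C$ that is a constituent of a letter of $U$. It also contains every gate node of $U$ that is not a terminal of $U$, together with the branches hanging at that node. All outside neighbors of $V(U)$ are terminals of $U$. For a component or hanging branch $X$, let $V(X)$ be its node set.

A *span* is a nonempty sequence of consecutive children of a phrase. We identify a phrase with the span of all its children. For a span $U$, let $\mathrm{own}(U)$ consist of the nodes in the gates between its children, except the terminals of $U$. A component owns its root, and a hanging branch owns the last node of its spine. Phrases, components and hanging branches are the *owners*. Every node has exactly one owner.

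Put
$$\phi(X)=[V(X)]-[V(X)\setminus\mathrm{own}(X)].$$
This depends only on the type of $X$. For an owner $X$, the set $V(X)\setminus\mathrm{own}(X)$ is the disjoint union of the sets $V(Y)$ of the owners $Y$ directly below it, and there are no edges between these sets. Hence the following sum over all owners telescopes:
$$[G]=\sum_X\phi(X).\tag{1}$$
Suppose a span is split as $UU'$, and let $Z$ be the set of the at most two nodes it owns in the gate between $U$ and $U'$. Deleting $Z$ leaves $V(U)$, $V(U')$ and the branches hanging at $Z$, with no edges between them. Therefore
$$\phi(UU')-\phi(U)-\phi(U')=[V(UU')]-[V(UU')\setminus Z].\tag{2}$$

**Lemma 4.** *Let $\mathcal X$ and $\mathcal X'$ be sets of owners in two graphs. Form for each the multiset of types of its owners and their windows, and let $\delta$ be the size of the symmetric difference. Let $s$ map these owners and their spans to $\mathbb G$, depending only on the type. Suppose that*

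- *$\|s(X)\|\le L$ for owners other than phrases,*
- *$s(U)=0$ for spans with one child, and*
- *$\|s(UU')-s(U)-s(U')\|\le L$ for every split of a span.*

*Then $\|\sum_{X\in\mathcal X}s(X)-\sum_{X\in\mathcal X'}s(X)\|=O(L\delta)$.*

*Proof.* Cancel pairs of owners of equal type, which also cancels their windows. At most $\delta$ owners remain. Each remaining owner without windows has $\|s(X)\|\le4L$.

Group the others by their window type $c$. Let $a_c$ be the size of the group, and let $b_c$ be the absolute difference between the numbers of windows of type $c$ on the two sides. By Observation 1, splitting off $O(1)$ single children turns each phrase of the group into a power of $w_c$. A phrase with $m$ children has $m-5$ windows. So the total lengths of the powers on the two sides differ by $O(a_c+b_c)$.

Take one power from each side, split the longer one at the length of the shorter, and cancel the equal parts. After at most $a_c$ such steps one side is empty. Split what remains into single children. We have used $O(a_c+b_c)$ splits, each with error at most $L$, and $\sum_c(a_c+b_c)\le\delta$. □

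**Theorem 1.** *Let $G$ and $H$ be outerplanar with at most $n$ nodes and degrees at most $\Delta$, where $\Delta\ge1$. For every seed,*
$$\mathrm{GED}(G,H)\le O(\Delta)\cdot d_{\mathrm{SPT}^*}(G,H).$$
*Moreover, $\mathbb E\,d_{\mathrm{SPT}^*}(G,H)\le O(\log^2 n)\cdot\mathrm{GED}(G,H)$.*

*Proof.* Deleting a node takes at most $\Delta+1$ edits. By (2), Lemma 4 applies to all owners with $s=\phi$ and $L=2(\Delta+1)$. Objects of equal type contribute the same names, and objects of different types share no name, so $\delta\le d_{\mathrm{SPT}^*}(G,H)$. Now (1) gives the first inequality.

For the second, apply Lemma 3 to each edit of an optimal script through outerplanar graphs. Each object contributes at most four names. □

### 4.2 Extending SPT\* to All Degrees

A node of high degree occupies few objects, although redistributing its branches can take many edits. We therefore collect the objects attached to each node and sample them at rates $1,\frac12,\frac14,\dots$. A difference that is still visible at rate $2^{-j}$ is counted $2^j$ times.

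The *pointed type* of an owner at a terminal $v$ lists, for each reading, the name and the positions of $v$ in the end gates. The terminal of a hanging branch is the node at which it hangs.

**Definition 3.** *The transformation $\mathrm{SPT}$ extends $\mathrm{SPT}^*(G)$ as follows, for every node $v$ of $G$.*

1. *Form the multiset consisting of the attribute of $v$, the pointed types at $v$ of all owners with terminal $v$, and the types of all windows with $v$ in both end gates. Encode each member by a node, labeled with the attribute or receiving edges from the readings of the object, labeled by the positions of $v$.*
2. *Turn this multiset into a set $A_v$ by writing $(a,i)$ for the $i$-th occurrence of $a$.*
3. *The seed gives each pair $(a,i)$ a level, which is at least $j$ with probability $2^{-j}$, and provides one uniform $\theta\in[0,1)$. Let $J_v=\lfloor\log_2|A_v|+\theta\rfloor$.*
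4. *For $j=0,\dots,J_v$, add a **signature** node with label $(j,J_v)$. For each $(a,i)\in A_v$ of level at least $j$, it receives an edge labeled $i$ from the node of that occurrence. Add $2^j$ further nodes, each receiving one edge from the signature node.*

Objects have at most four terminals, so $\sum_v|A_v|=O(n)$. Step 4 adds $O(|A_v|)$ nodes and, in expectation, $O(|A_v|)$ edges. Hence SPT also runs in expected linear time. The new nodes have their own kinds of labels and send no edges to the old ones, so $d_{\mathrm{SPT}}\ge d_{\mathrm{SPT}^*}$.

The degree bound will be replaced by the following fact.

**Lemma 5.** *Any two nodes $v\ne w$ of an outerplanar graph can be separated by deleting $O(\log n)$ edges.*

*Proof.* We may assume that the graph is a triangulated polygon. Choose a triangle $vab$ such that $w$ lies on the boundary arc from $a$ to $b$ that avoids $v$. From this triangle, draw one curve across $va$ and another across $vb$. In each subsequent triangle, leave through the side with fewer triangles behind it. Both curves leave the polygon after $O(\log n)$ crossings, and together they separate $v$ from that arc. □

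**Theorem 2.** *Let $G$ and $H$ be outerplanar graphs with at most $n$ nodes.*

1. *For every seed, $\mathrm{WL}(\mathrm{SPT}(G))=\mathrm{WL}(\mathrm{SPT}(H))$ if and only if $G$ and $H$ are isomorphic.*
2. *$\mathbb E\,d_{\mathrm{SPT}}(G,H)\le O(\log^3 n)\cdot\mathrm{GED}(G,H)$.*
3. *With probability at least $1-1/n$, $\mathrm{GED}(G,H)\le O(\log^2 n)\cdot d_{\mathrm{SPT}}(G,H)$.*

*In particular, $\mathbb E\,d_{\mathrm{SPT}}$ has distortion $O(\log^5 n)$.*

*Proof.* **Part 1.** Isomorphic graphs give equal multisets of names. The converse follows from Theorem 1 and $d_{\mathrm{SPT}}\ge d_{\mathrm{SPT}^*}$.

**Part 2.** It suffices to consider one edit. Inserting or deleting an isolated node changes $O(1)$ names. By Lemma 3, any other edit inserts or removes $O(\log^2n)$ elements of the sets $A_v$ in total, in expectation. These sets are independent of the levels and of $\theta$.

Consider inserting one element into a set of size $m\ge1$. The value $J_v$ changes with probability $O(1/m)$, and then $O(m)$ names change. Apart from this event, the $j$-th signature changes with probability at most $2^{-j}$, which affects $O(2^j)$ names. The expected cost per element is thus $O(\log n)$.

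**Part 3.** For $v\in Y$, write $\Phi_Y(v)=[Y]-[Y\setminus\{v\}]$. Let $X$ be the owner of $v$, and let $K_v$ be the union of the components of $V(X)\setminus\mathrm{own}(X)$ adjacent to $v$. Put $\Psi(v)=\Phi_{K_v\cup\{v\}}(v)$. We separate the terms $\Psi(v)$ from (1), compare them through the sets $A_v$, and match the nodes by their signatures.

*Step 1: separating the nodes.* For distinct $v,w\in Y$,
$$\|\Phi_Y(v)-\Phi_{Y\setminus\{w\}}(v)\|=O(\log n).\tag{3}$$
Indeed, delete the edges given by Lemma 5 from all four graphs in this expression. Then $v$ and $w$ lie in different components, and the expression becomes zero.

Define $s(U)=\phi(U)-\sum_{v\in\mathrm{own}(U)}\Psi(v)$. For a span $U$ and $v\in\mathrm{own}(U)$, the set $K_v$ lies in the branches hanging at $v$ and in the children of $U$ with terminal $v$. So $s$ depends only on the type. It vanishes on components, hanging branches and single children.

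By Observation 1, $K_v\cup\{v\}$ has only $O(1)$ outside neighbors. Deleting them one at a time and using (3) gives $\|\Phi_Y(v)-\Psi(v)\|=O(\log n)$ whenever $Y\supseteq K_v\cup\{v\}$. The right side of (2) is a sum of such terms $\Phi_Y(v)$, one for each $v\in Z$. Hence Lemma 4 applies to $s$ with $L=O(\log n)$, and (1) yields
$$\mathrm{GED}(G,H)\le O(\log n)\,d_{\mathrm{SPT}^*}(G,H)+\Big\|\sum_{v\in V(G)}\Psi(v)-\sum_{u\in V(H)}\Psi(u)\Big\|.\tag{4}$$

*Step 2: comparing two nodes.* We claim that
$$\|\Psi(v)-\Psi(u)\|\le O(\log n)\,|A_v\triangle A_u|.\tag{5}$$
For a node set $Y$ avoiding $v$, let $Y^v$ be its induced subgraph in which each neighbor of $v$ is additionally marked with the attribute of its edge to $v$. Put $\partial_vY=[Y^v]-[Y]$. Components without marks cancel in this difference.

An edit script between $K_v^v\sqcup K_u$ and $K_v\sqcup K_u^u$ gives one of at most twice the length between $(K_v\cup\{v\})\sqcup K_u$ and $K_v\sqcup(K_u\cup\{u\})$, by reading the marks as edges to one extra node. One more edit is needed if $v$ and $u$ have different attributes, and in that case $A_v\neq A_u$. It therefore suffices to bound $\|\partial_vK_v-\partial_uK_u\|$.

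Deleting a node $w$ from $Y$ changes $\partial_vY$ by $O(\log n)$ in norm. To see this, apply Lemma 5 in $Y\cup\{v\}$, where deleting an edge at $v$ means erasing a mark. Afterwards the component of $w$ has no marks, so it contributes nothing before or after the deletion of $w$.

Let $s_v(X)=\partial_vV(X)-\partial_v(V(X)\setminus\mathrm{own}(X))$, which depends only on the pointed type. If $V(X)$ avoids $v$ and contains a neighbor of $v$, then the owner $X$ has terminal $v$ and lies below the owner of $v$. Telescoping as in (1) gives
$$\partial_vK_v=\sum_{\text{owners }X\text{ with terminal }v}s_v(X).$$
By the previous paragraph, $\|s_v(X)\|=O(\log n)$ for hanging branches. By the analogue of (2), splitting a span incurs an error $O(\log n)$.

If $v$ lies in just one end gate of a phrase, we split off the at most five children with terminal $v$. The remaining span has no marks, so again $\|s_v(X)\|=O(\log n)$. For these phrases and for hanging branches, we cancel equal pointed types and pay $O(\log n)$ for each of the rest.

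It remains to treat the phrases with $v$, respectively $u$, in both end gates. At most one node lies in both end gates of a span, so here the type determines the pointed type. By Observation 1, the windows of these phrases are exactly those recorded in $A_v$ and $A_u$. Lemma 4 with $L=O(\log n)$ completes the proof of (5). Comparing $v$ with an isolated node also gives $\|\Psi(v)\|\le O(\log n)|A_v|$.

*Step 3: matching the nodes.* If $|A_v\triangle A_u|>C2^j\ln n$, then $v$ and $u$ have equal $j$-th signatures with probability at most $n^{-C}$. There are $O(n^2\log n)$ triples $(v,u,j)$. For a large constant $C$, no such coincidence occurs with probability at least $1-1/n$. Assume this.

Let $\delta_j$ be the size of the symmetric difference of the multisets of $j$-th signatures of $G$ and $H$. By construction, $\sum_j2^j\delta_j\le d_{\mathrm{SPT}}(G,H)$. In stages $j=0,1,\dots$, match as many unmatched nodes of $G$ and $H$ with equal $j$-th signatures as possible. Matched nodes agree in $J$ and in all later signatures. After stage $j$, exactly $\delta_j$ nodes with $J_v\ge j$ are therefore unmatched.

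Pairs matched in stage 0 have $A_v=A_u$. At most $\delta_{j-1}$ pairs are matched in stage $j\ge1$, each with $|A_v\triangle A_u|=O(2^j\log n)$. At most $\delta_j$ nodes with $J_v=j$ are never matched, each with $|A_v|<2^{j+1}$. By Step 2, the last term of (4) is at most $O(\log^2n)\sum_j2^j\delta_j$. This proves Part 3. □

On a fixed finite set of inputs, an MPNN can simulate WL (Morris et al., 2019; Xu et al., 2019) and, given sufficient width, output the color histogram. Theorem 2 then describes the $\ell_1$ distances of its outputs. The histogram can also be computed in expected linear time by hashing in topological order. By Markov's inequality, this approximates $\mathrm{GED}$ within a factor $O(\log^5n)$ with constant probability.

### 4.3 Lower Bounds on the Distortion

We first show that CAT does not have this property. Let $\mathrm{WL}_t$ denote the multiset of colors after $t$ iterations.

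**Proposition 1.** *For any nonnegative weights $w_t$, the distance $\sum_tw_t|\mathrm{WL}_t(\mathrm{CAT}(G))\triangle\mathrm{WL}_t(\mathrm{CAT}(H))|$ has distortion $\Omega(n/\log n)$, even on forests of maximum degree three.*

*Proof.* On forests without isolated nodes, CAT only adds a fixed label and one isolated node. Let $h=\lceil2\log_2n\rceil$ and $W=\sum_{t>h}w_t$. In a balanced binary tree with $n$ nodes, give one node a new attribute. This single edit changes all $n$ colors after $h$ iterations, so the distance is at least $nW$.

Next let $m=\lfloor n/(6h+4)\rfloor$. Compare the union of $m$ paths with $2h+2$ nodes and $m$ paths with $4h+2$ nodes to the union of $2m$ paths with $3h+2$ nodes. Up to iteration $h$, a color depends only on the truncated distance to the nearest end of the path, so the histograms agree. The distance is thus at most $2nW$. The multisets of components differ by $4m$, and one edit changes such a multiset by at most three. Hence $\mathrm{GED}\ge4m/3$, and the distortion is at least $2m/3$. □

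A logarithmic loss is unavoidable, regardless of the running time.

**Proposition 2.** *For every seeded transformation $T$, the distance $\mathbb E\,d_T$ has distortion $\Omega(\log n)$ on attributed forests.*

*Proof.* By the Gilbert–Varshamov bound, there is a linear code $C\subseteq\mathbb F_2^q$ of dimension $\lfloor q/2\rfloor$ whose nonzero words have weight $\Omega(q)$. Let $S_x$ be a star with $q$ leaves, with attributes $(i,x_i)$ on the leaves and a fixed different attribute on the center. Put $G_x=\bigsqcup_{c\in C^\perp}S_{x+c}$. We can take $q=\Theta(\log n)$.

Flipping one coordinate of $x$ takes at most $|C^\perp|$ edits. A script from $G_x$ to $G_y$ spends on each star at least the Hamming distance from $x+y$ to $C^\perp$. Indeed, if the center is matched to a center, each differing coordinate costs a relabeling or an edge deletion. Otherwise the star costs at least $q$. Counting the points near $C^\perp$ gives $\mathbb E\,\mathrm{GED}(G_x,G_y)=\Omega(q|C^\perp|)$ for uniform $x,y$.

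A function $f:\mathbb F_2^q\to\{0,1\}$ that is invariant under $C^\perp$ has its Fourier support in $C$. Hence
$$\sum_i\mathbb E|f(x)-f(x+e_i)|=4\sum_z|z|\hat f(z)^2\ge\Omega(q)\,\mathbb E|f(x)-f(y)|.$$
The distance $d_T(G_x,G_y)$ is a sum of terms $|f(x)-f(y)|$ of this kind, where $f$ indicates that a given color occurs at least a given number of times. So the inequality holds for $\mathbb E\,d_T$ as well. With distortion $K$, it reads $qK|C^\perp|\ge\Omega(q^2|C^\perp|)$. □

## 5 Conclusion

After a transformation of expected linear cost, WL identifies every outerplanar graph and estimates edit distances within a polylogarithmic factor. The best possible factor lies between $\Omega(\log n)$ and $O(\log^5n)$. Our results are theoretical, and we have not tested whether trained MPNNs benefit from them. It remains open to determine the exponent, to remove the randomness, and to extend the guarantee to $k$-outerplanar graphs.

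## A Proof of Lemma 2

We move the root to the edit, perform the edit, and move the root to its new position. The parameters of closeness add up along such a sequence. Whenever the same branch occurs in several decompositions, we make the same choices inside it.

Let $r\ne z$ be nodes of a connected graph. List $r=x_0,x_1,\dots,x_m=z$, where the inner nodes are the cut nodes separating $r$ from $z$, in order. The auxiliary decomposition $\mathcal D(G,r,z)$ has a spine with these gates. Every branch that is attached to a link of this spine and contains no node of these links hangs at its node. Everything else follows Definition 1, and the component object refers to $r$, $z$ and this spine. Note that $\mathcal D(G,r,z)=\mathcal D(G,z,r)$.

**Claim.** *$\mathcal D(G,r)$ and $\mathcal D(G,r,z)$ are $O(\log n)$-close.*

*Proof.* For $i<m$, let $P_i$ be the branch at $x_i$ containing $z$, with first link $B_i$ and weight $p_i$. Put $p_m=1$. Call $i$ a *pivot* if $i=m-1$, or if the spine of $\mathcal D(G,r)$ through $B_i$ does not continue into $P_{i+1}$. In the latter case it continues into a disjoint branch of weight at least $p_{i+1}$, so $p_{i+1}\le p_i/2$. Thus
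$$\sum_{\text{pivots }i}\big(1+\log(p_i/p_{i+1})\big)=O(\log n).\tag{6}$$

Every link has the same entry in both decompositions, and the same exit unless it is $B_i$ for a pivot $i$. Node objects differ only at $r$ and at the exits of the pivot links. Outside the pivot blocks, each pivot therefore affects $O(1)$ nodes, hanging branches, spines, spine letters and gaps. It remains to bound the changes inside a pivot block by its term in (6).

Let this block have entry $v$, exit $w$ in the first decomposition, and exit $w'=x_{i+1}$ in the second. If $w=w'$, nothing inside changes, because entry and exit are blank there. So assume $w\ne w'$. In each decomposition, the *top* is the path in the dual tree formed by the ladder from entry to exit, or the edge between them if they are adjacent. Let $T$ and $T'$ be the two tops, and let $R$ be the smallest subtree of the dual tree containing both. An edge of the block is *used* if it is an inner gate of a ladder.

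*Few edges of $R$ are unused.* Both tops start on the path of faces and edges containing $v$. Hence $R\setminus T$ is empty or is a single path leading from $T$ to the end of $T'$ at $w'$. Every flap entered along this path contains $w'$ and the branches below it, so its weight lies between $p_{i+1}$ and $p_i$. Except at the ends of the path, an edge unused in the first decomposition at least halves this weight. So $O(1+\log(p_i/p_{i+1}))$ edges of $R$ are unused there. The same argument applies to the second decomposition, since $w$ and the branches below it have total weight at least $p_{i+1}$.

Call a face of $R$ *special* if it is an end of a top, has degree at least three in $R$, or is incident with an edge of $R$ that is unused in one of the decompositions. Their number $k$ is $O(1+\log(p_i/p_{i+1}))$.

*Rails.* A face of $R$ that is not special has its two edges in $R$ as gates in both decompositions. A face outside $R$ is entered through the same edge in both, and its flap determines its other gate. So all faces that are not special keep their gates and rails. These rails also keep their names. Their inner nodes differ from $v,w,w'$, and the flaps behind them lie outside $R$, avoid these three nodes, and start their own ladders in both decompositions.

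A special face is cut into rails at two gates in each decomposition. An edge letter on it can change only if its edge lies in $R$, or has an end that is $w$, $w'$ or a node of one of these gates. Thus each special face affects $O(1)$ edge letters, gaps and rails.

*Ladders.* A ladder can change only if it meets $R$, or is the part outside $R$ of a ladder of the other decomposition that meets $R$. There are $O(k+1)$ such ladders. In these, a face letter that is not special can change only through an end gate of the ladder, or because one of its rails ends at $w$, $w'$ or a terminal of the ladder. A node is the end of a rail in at most two letters of a ladder. Hence $O(k+1)$ ladders, face letters and gaps change. Together with (6), this proves the claim. □

Now let the edit delete an edge $e=uv$. Insertion is symmetric. By the claim, we can move from any root $r$ through $\mathcal D(G,r,u)$ and $\mathcal D(G,u)$ to $\mathcal D(G,u,v)$ with $O(\log n)$ changes, and likewise after the edit. It suffices to check that the edit itself then causes $O(1)$ changes.

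**Case 1:** The edge $e$ is a bridge. Removing its letter leaves the decompositions of the two new components rooted at $u$ and $v$.

**Case 2:** The edge $e$ lies on one face $f$. The inner nodes of the path $f-e$ are exactly the cut nodes separating $u$ from $v$ in $G-e$. So the spine of $\mathcal D(G-e,u,v)$ consists of the edge letters along this path. In $\mathcal D(G,u,v)$, the ladder at $e$ starts with $f$, and the rails of $f$ cover the same path except for at most one gate edge. The rest of this ladder becomes the ladder of the flap behind that gate edge. Hanging branches are unchanged, and only $O(1)$ letters gain or lose blanks.

**Case 3:** The edge $e$ lies on two faces $f$ and $f'$. In $\mathcal D(G-e,u,v)$, the ladder from $u$ to $v$ is a single face with rails $f-e$ and $f'-e$. The comparison of Case 2 applies to each of these rails.

Changing the attribute of an edge $uv$ affects $O(1)$ objects of $\mathcal D(G,u,v)$, and changing that of a node $u$ affects $O(1)$ objects of $\mathcal D(G,u)$. An isolated node contributes $O(1)$ objects. This covers all edits. □
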